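# Shortest Paths Cannot Be Learned in Polynomial Time from Loop-Free Probes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing with end-to-end feedback is a standard example of combinatorial bandit learning. For directed networks, the known efficient algorithms either assume that the network is acyclic or allow routes that repeat vertices. This work shows that some such concession is necessary. Under the randomized Exponential Time Hypothesis, a learner that probes only simple paths needs time $n^{\Omega(\log n)}$ to find a shortest path in an $n$-vertex digraph. This holds with positive weights and noiseless feedback, and even if a $2^n$-approximation is accepted. In contrast, one probe per edge suffices when computation is free, and the problem is polynomial if a probe may visit each vertex twice. We also derive lower bounds for comparison feedback and for online routing.

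## I. Introduction

A sender that chooses a route through a network often observes only the total delay of that route. From these totals it must learn which route is best. Although there are exponentially many routes, the delay is linear in the edges, so few measurements are needed. Once the nonnegative edge delays are known, Dijkstra's algorithm finds the best route. It is natural to expect these two facts to combine into an efficient learning algorithm.

Awerbuch and Kleinberg [1] approached this problem through barycentric spanners, which are computed by optimizing signed weights. For acyclic networks, efficient algorithms were developed in [2]–[4]. In a digraph with cycles, optimizing signed weights over simple paths is NP-hard, and Maiti et al. [4] therefore let the learner play walks. Cohen-Addad et al. [5] ask which combinatorial problems can be solved efficiently using only comparisons between feasible solutions. They show that $\tilde O(|E|^2)$ comparisons suffice for any family of subsets of a ground set $E$. They give efficient algorithms for matroids, matchings and minimum cuts in simple graphs. Their shortest-path algorithm, however, also compares walks. These works leave open whether nonnegative weights make learning tractable when every probe must be a simple path.

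Two negative results are close to this question. Kakade, Kalai and Ligett [6] show that a black-box optimizer for a restricted set of weights does not by itself suffice for bandit learning. That result does not apply to a learner who is given the graph. Fortune, Hopcroft and Wyllie [7] prove that the directed two-disjoint-paths problem is NP-complete, which makes it hard to find simple paths that span all the others. But a learner needs only the best path, and with nonnegative weights a shortest walk can always be shortened to a simple path.

In this work, we answer the question negatively. To our knowledge, this is the first hardness result for learning a shortest path under nonnegative weights. There are two difficulties.

First, the weights must spell out the solution of the hard problem, since Dijkstra's algorithm recovers that solution from them. They must nevertheless be invisible along every route that is easy to find. We arrange that the extra cost of a wrong choice is refunded exactly, later on the same route.

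Second, the part of the network that pays a refund must know which choice was made, and a vertex can remember only $O(\log n)$ bits. We distribute the choices over the branches of a binary tree, so that each leaf is protected by $\Theta(\log^2 n)$ hidden bits.

The idea of nested switches, whose states are fixed by the beginning and the end of a path, is due to [7], and our tap gadget is a variant of their switch. Our ring gadget is a cylindrical grid, a standard object in digraph theory.

Section II recalls the hardness assumption, and Section III defines the problem. Sections IV-A and IV-B build the network, Section IV-C describes its routes, and Section IV-D constructs the weights. Section IV-E proves the lower bounds and states their limits.

## II. Preliminaries

**Paths.** All graphs are directed, and paths do not repeat vertices. We write $|P|$ for the number of edges of $P$ and $\theta(P)=\sum_{e\in P}\theta(e)$.

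**Constraint systems.** Let $D,\kappa\ge2$, $\Omega=\{0,1\}^\kappa$ and $K=2^\kappa$. A *constraint system* consists of nonempty sets $C_{ij}\subseteq\Omega^2$ for $1\le i<j\le D$. A *solution* is a vector $w\in\Omega^D$ with $(w_i,w_j)\in C_{ij}$ for all $i<j$.

**Hardness assumption.** By the sparsification lemma [8], the randomized Exponential Time Hypothesis (rETH) is equivalent to the following statement. For some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{c_0N})$.

**Lemma 1 (Standard clause grouping).** *In time $2^{O(\sqrt N)}$, a 3-SAT formula with $N\ge2$ clauses can be either refuted or converted to a constraint system with $D=\lceil\sqrt N\rceil$ and $\kappa=3D$. The system has a solution if and only if the formula is satisfiable.*

*Proof.* Split the clauses into $D$ groups of at most $D$ clauses. An element of $\Omega$ encodes an assignment to the variables of one group. Let $C_{ij}$ contain the pairs that satisfy groups $i$ and $j$ and agree on their common variables. If some $C_{ij}$ is empty, the formula is unsatisfiable. ∎

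## III. Problem Formulation

**Initial setup.** The learner is given a digraph $G=(V,E)$ with $n$ vertices and terminals $s,t$. A *route* is a path from $s$ to $t$. The edges have unknown weights $\theta$. In each round, the learner probes a route $P$ and observes $\theta(P)$. It may be adaptive and randomized.

**Objective.** For every $G$ and $\theta$, the learner must output a shortest route with probability at least $2/3$.

**Assumptions.** Both of the following make the learner's task easier.

**Assumption 1.** *The weights are nonnegative integers smaller than $2^{n^2}$.*

**Assumption 2.** *The weights are fixed over time, and observations are exact.*

**Summary.** The learner knows the graph, receives exact feedback, and can solve the offline problem. The next observation, which is standard, locates the remaining difficulty.

**Proposition 1.** *With unlimited computation, $|E|$ probes suffice. If probes may be $s$–$t$ walks that visit each vertex at most twice, polynomial time suffices.*

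*Proof.* For the first claim, probe a basis of the span of the incidence vectors of routes.

For the second, discard the vertices that lie on no $s$–$t$ walk. For each remaining $v$, fix a path $A_v$ from $s$ to $v$ and a path $A'_v$ from $v$ to $t$. For an edge $uv$, the weights of the walks $A_u,uv,A'_v$ and $A_u,A'_u$ differ by
$$\theta(uv)+\theta(A'_v)-\theta(A'_u).$$
Used as edge weights, these differences preserve the weight of every cycle and shift all routes equally. The Bellman–Ford algorithm then finds a shortest route. ∎

## IV. Main Results

### A. Two gadgets

A *gadget* is a digraph with a set of *states*. Each state $\sigma$ comes with two disjoint paths, a forward path $F_\sigma$ and a backward path $B_\sigma$. Let $\mathrm{in}(\sigma)$ be the first vertex of $F_\sigma$ and $\mathrm{out}(\sigma)$ the last vertex of $B_\sigma$.

Each edge joining a gadget to the rest of the network is declared to be of one of three kinds:

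- An *outer* edge enters at some $\mathrm{in}(\sigma)$ or leaves from some $\mathrm{out}(\sigma)$.
- An *inner* edge leaves from the last vertex of some $F_\sigma$ or enters at the first vertex of some $B_\sigma$.
- *Side* edges occur only in taps and are described below.

An *excursion* is a path of the network from some $\mathrm{in}(\sigma)$ to some $\mathrm{out}(\sigma')$ that uses no outer edge of the gadget. It is a *turnaround* if it stays inside the gadget. It *crosses in state $\sigma$* if it begins with $F_\sigma$ followed by an inner edge, and ends with an inner edge followed by $B_\sigma$. The subpath between these two edges is its *enclosed part*.

**Rings.** A ring has $Q\ge2$ states, identified with $\mathbb Z_Q$. Its vertices are the pairs $(\alpha,h)$ with angle $\alpha\in\mathbb Z_{2Q}$, level $1\le h\le Q-1$, and $\alpha\equiv h\pmod 2$. Its edges are $(\alpha,h)\to(\alpha+1,h\pm1)$, whenever the head exists. Set
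$$F_\sigma=\big((2\sigma+h,h)\big)_{h=1,\dots,Q-1},\qquad B_\sigma=\big((2\sigma-h,h)\big)_{h=Q-1,\dots,1}.$$

**Lemma 2.** *Every excursion of a ring is a turnaround or crosses in some state.*

*Proof.* Suppose the excursion leaves the ring. Its maximal initial segment in the ring runs from level $1$ to level $Q-1$. Its maximal final segment runs from level $Q-1$ to level $1$. The two segments are disjoint.

Lift their angles to integer intervals $[\alpha_0,\alpha_1]$ and $[\beta_0,\beta_1]$, and let $f$ and $g$ give their levels as functions of the angle. Both intervals have length at least $Q-2$. Choose the lifts so that $\alpha_1-2Q<\beta_0\le\alpha_1$. Since $\beta_0$ and $\alpha_1$ have the same parity,
$$\beta_1\ \ge\ \beta_0+Q-2\ \ge\ \alpha_1-Q\ \ge\ \alpha_0-2. \tag{1}$$

Suppose $\beta_1\ge\alpha_0$. Then the intervals intersect, with $f-g\le0$ at the left end of the intersection and $f-g\ge0$ at its right end. The difference is even and changes by at most $2$ per step. It therefore vanishes somewhere, contradicting disjointness.

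Since $\alpha_0$ and $\beta_1$ are odd, it follows that $\beta_1=\alpha_0-2$ and that (1) is tight throughout. The segments are thus $F_\sigma$ and $B_\sigma$, where $\alpha_0=2\sigma+1$. ∎

**Taps.** A tap has states $0,1$ and vertices $a_0,a_1,b_0,b_1,c,d,p,q$. A tap of *polarity* $0$ consists of the edge $p\to q$ and the edges of
$$F_0=(a_0,d,b_0),\qquad B_0=(c,b_1,a_1),$$
$$F_1=(a_1,p,d,b_1),\qquad B_1=(c,q,b_0,a_0).$$
Polarity $1$ is obtained by exchanging the indices $0$ and $1$. A tap has two side edges, $e\to p$ and $q\to f$, where $e$ and $f$ lie outside it. We call $(e,p,q,f)$ its *channel*.

**Lemma 3.** *Every excursion of a tap is a turnaround or crosses in some state. For polarity $0$, the turnarounds are*
$$(a_0),\quad(a_1),\quad(a_0,d,b_1,a_1),\quad(a_1,p,d,b_0,a_0),\quad(a_1,p,q,b_0,a_0).$$
*If the excursion crosses in the state equal to the polarity, its enclosed part can meet the tap only by traversing the channel. If it crosses in the other state, its enclosed part avoids the tap.*

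*Proof.* Take polarity $0$ and an excursion with more than one vertex.

If it starts at $a_0$, it begins with $a_0,d$ and ends with $b_1,a_1$. Either $d$ is followed by $b_1$, which gives a turnaround, or $d$ is followed by $b_0$. In the latter case $b_1$ must be preceded by $c$, so the excursion crosses in state $0$.

If it starts at $a_1$, it begins with $a_1,p$ and ends with $b_0,a_0$. Since $a_0$ is last, $d$ can occur only directly after $p$. If $p$ is followed by $q$, then $d$ is absent, so $b_0$ is preceded by $q$ and we have a turnaround. If $p$ is followed by $d,b_0$, we again have a turnaround. Otherwise $p$ is followed by $d,b_1$. Then $b_0$ is preceded by $q$, and $q$ by $c$, so the excursion crosses in state $1$.

Finally, $F_1\cup B_1$ covers the tap. The union $F_0\cup B_0$ omits only $p$ and $q$, whose remaining neighbors are $e$ and $f$. ∎

### B. The network

Fix a constraint system. Take a complete binary tree with internal nodes at levels $1,\dots,D$ and leaves at level $D+1$. Informally, a node receives an input $x\in\Omega$, and the route chooses a value $y\in\Omega$ there. The left child receives $x$ and the right child receives $y$. A leaf checks that the values chosen at its ancestors form a solution.

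**Internal nodes.** An internal node $\nu$ contains:

- a ring $U_\nu$ with state set $\Omega$, and a ring $L_\nu$ with state set $\Omega^2$;
- two vertices $r_\nu$ and $m_\nu$;
- a *chain* $(\nu,x,\rho)$ for each $x\in\Omega$ and each bit string $\rho$ of length less than $\kappa$.

A chain is a sequence of taps followed by one ring with states $0,1$. Its taps are specified with the leaves below.

A state $\sigma$ of a ring *feeds* a chain if the last vertex of $F_\sigma$ has edges to the vertices $a_0,a_1$ of the chain's first tap, and both of these have edges to the first vertex of $B_\sigma$. The parts are joined as follows.

1. State $x$ of $U_\nu$ feeds the chain $(\nu,x,\emptyset)$.
2. Each tap is joined to the next gadget of its chain by the edges $b_j\to\mathrm{in}(j)$ and $\mathrm{out}(j)\to c$, for $j=0,1$.
3. Consider state $\beta$ of the ring that ends the chain $(\nu,x,\rho)$. If $|\rho\beta|<\kappa$, it feeds the chain $(\nu,x,\rho\beta)$. Otherwise, the last vertex of $F_\beta$ has an edge to $\mathrm{in}(x,\rho\beta)$ in $L_\nu$, and $r_\nu$ has an edge to the first vertex of $B_\beta$.
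4. Every out-vertex of $L_\nu$ has an edge to $r_\nu$.
5. In $L_\nu$, the last vertex of $F_{(x,y)}$ has an edge to $\mathrm{in}(x)$ of the left child. The first vertex of $B_{(x,y)}$ has an edge from $\mathrm{out}(y)$ of the right child.
6. Every out-vertex of the left child has an edge to $m_\nu$, and $m_\nu$ has an edge to every in-vertex of the right child.

The in- and out-vertices of an internal node are those of its ring $U$. At the root, add $s\to\mathrm{in}(0^\kappa)$ and $\mathrm{out}(x)\to t$ for all $x$.

These rules arrange the gadgets from top to bottom: $U_\nu$, the chains, $L_\nu$, and then the children. A joining edge is inner for the gadget above it and outer for the gadget below it. In particular, the edges of rule 4 are outer for $L_\nu$, those of rule 6 are outer for the children, and those at $s$ and $t$ are outer for the root.

**Leaves.** Let $\lambda$ be a leaf with ancestors $\nu_1,\dots,\nu_D$. It contains checkpoints $g_0,\dots,g_J$, where $J=\binom D2$. We set $\mathrm{in}(x)=g_0$ and $\mathrm{out}(x)=g_J$ for every $x$.

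For the $k$th pair $i<j$ and each $(z,z')\in C_{ij}$, the leaf contains a separate *scan* from $g_{k-1}$ to $g_k$. A scan has its own vertices $[l,x,\rho]$, for $1\le l\le D$, $x\in\Omega$ and $|\rho|\le\kappa$. They are connected as follows.

- There is an edge from $g_{k-1}$ to $[1,0^\kappa,\emptyset]$.
- For $|\rho|<\kappa$ and $\beta\in\{0,1\}$, a new tap of polarity $\beta$ is placed in the chain $(\nu_l,x,\rho)$. Its channel runs from $[l,x,\rho]$ to $[l,x,\rho\beta]$.
- Call $y\in\Omega$ *allowed* at level $l$ unless $l=i$ and $y\ne z$, or $l=j$ and $y\ne z'$. For allowed $y$ and $l<D$, there is an edge $[l,x,y]\to[l+1,x',\emptyset]$. Here $x'=x$ if $\lambda$ lies in the left subtree of $\nu_l$, and $x'=y$ otherwise. For allowed $y$ and $l=D$, there is an edge $[D,x,y]\to g_k$.

The taps of a chain are ordered arbitrarily. All chains of one node have the same positive number of taps.

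There are $2^D$ leaves, at most $D^2K^2$ scans per leaf, and $O(DK^2)$ vertices and taps per scan. The rings of one node have $O(K^4)$ vertices in total. Hence the network $G$ has
$$n=O(2^DD^3K^4) \tag{2}$$
vertices, and it can be built in time polynomial in this bound.

A route is *complete* if it contains a checkpoint or a scan vertex, and *incomplete* otherwise.

### C. The structure of routes

We define a *visit* of a tree node with input $x$ recursively. A visit of a leaf is a path from $g_0$ to $g_J$ along the leaf's own edges and channels.

A visit of an internal node $\nu$ is an excursion of $U_\nu$. It starts at $\mathrm{in}(x)$ if $\nu$ is the root or a left child, and it ends at $\mathrm{out}(x)$ if $\nu$ is a right child. For some $y\in\Omega$, it follows this list:

- $U_\nu$ in state $x$;
- for each prefix $\rho\beta$ of $y$, in order of length, the gadgets of the chain $(\nu,x,\rho)$ in state $\beta$;
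- $L_\nu$ in state $(x,y)$.

Following the list means crossing its gadgets in the listed states, until the path either makes a turnaround in one of them or has crossed them all. The enclosed part of each crossing is an excursion of the next gadget, starting at the in-vertex of its listed state. When the next gadget is $L_\nu$, that excursion is followed by $r_\nu$. If $L_\nu$ is crossed, its enclosed part consists of a visit of the left child with input $x$, the vertex $m_\nu$, and a visit of the right child with input $y$.

**Proposition 2.** *Every route consists of $s$, a visit of the root with input $0^\kappa$, and $t$. If it visits a leaf, and crosses the rings $L$ of that leaf's ancestors in states $(x_1,y_1),\dots,(x_D,y_D)$, then $(y_1,\dots,y_D)$ is a solution.*

*Proof.* Let $V_\nu$ be the set of vertices belonging to $\nu$ and its descendants. A tap belongs to the node that contains its chain.

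We proceed down the tree. Let $\nu$ be at level $l$, with ancestors already shown to be crossed in states $(x_k,y_k)$ for $k<l$. Let $x$ be the resulting input of $\nu$. The induction hypothesis is that we have a subpath $P_\nu$ of the route with three properties.

- **(H1)** Its endpoints are as required for a visit of $\nu$ with input $x$.
- **(H2)** It stays in $V_\nu$, except for traversing channels whose two ends lie in $V_\nu$.
- **(H3)** If it contains a scan vertex $[k,x',\rho]$ with $k<l$, then $x'=x_k$ and $\rho$ is a prefix of $y_k$.

These hold at the root after deleting $s$ and $t$. We show that they make $P_\nu$ a visit. First let $\nu$ be internal.

*Step 1: the chains.* By (H2), $P_\nu$ is an excursion of $U_\nu$. By Lemma 2 and (H1), it is a turnaround or crosses in state $x$.

After a crossing of $U_\nu$ or of a chain gadget, suppose the next gadget is not $L_\nu$. By rules 1–3, the two inner edges just used attach to one and the same next gadget. Every outer edge of that gadget has an endpoint on the forward or backward path just removed. So the enclosed part is an excursion of the next gadget, and Lemma 2 or 3 applies again. The state in which each chain is entered defines the next bit of $y$.

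If a turnaround occurs, all of $P_\nu$ has been accounted for, and it is a visit. Otherwise, the last enclosed part consists of a path $P'$ from $\mathrm{in}(x,y)$ in $L_\nu$ to an out-vertex of $L_\nu$, followed by $r_\nu$. Call the crossed chains *active*. Let $Z$ be the set of vertices of $P_\nu$ outside $P'$.

*Step 2: inactive chains are never entered.* Let $X$ consist of:

- the vertices of $U_\nu$ outside $Z$;
- the vertices of the inactive chains of $\nu$;
- the scan vertices $[l,x',\rho]$ in $V_\nu$ for which $x'\ne x$ or $\rho$ is not a prefix of $y$.

Suppose $v$ is the first vertex of $P'$ in $X$. The path $P'$ starts outside $X$, so $v$ has a predecessor $u\notin X\cup Z$. We check that this is impossible.

If $v\in U_\nu$, then by (H2), $u$ lies in $U_\nu$ or is a vertex $a_j$ of the first tap of a chain. All these vertices are in $X\cup Z$.

If $v$ lies in an inactive chain $(\nu,x',\rho)$, then $u$ lies in that chain, in a chain that it feeds, or in the ring that feeds it, or else $u$ is $r_\nu$ or a scan vertex $[l,x',\rho]$. Again $u\in X\cup Z$.

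If $v=[l,x',\rho\beta]$, then $u$ is the vertex $q$ of a tap of polarity $\beta$ in the chain $(\nu,x',\rho)$. If that chain is inactive, then $u\in X$. If it is active, it was crossed in state $1-\beta$, so $u\in Z$.

Finally, suppose $v=[l,x',\emptyset]$ with $x'\ne x$. For $l=1$, this vertex has no incoming edge. For $l>1$, (H3) forces $u=[l-1,x_{l-1},y_{l-1}]$, whose outgoing edge can lead only to $[l,x,\emptyset]$.

Thus $P'$ avoids $X$.

*Step 3: the children.* Every outer edge of $L_\nu$ has an endpoint in $X\cup Z$. So $P'$ is an excursion of $L_\nu$. By Lemma 2, it is a turnaround or crosses in state $(x,y)$.

In the second case, its enclosed part $P''$ runs from $\mathrm{in}(x)$ of the left child $\nu'$ to $\mathrm{out}(y)$ of the right child $\nu''$. By Lemma 3 and (H2), it meets the taps of $\nu$ and of its ancestors only along channels. Each channel joins two vertices of one leaf. Regard these channels as edges. Then $P''$ lies in
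$$V_{\nu'}\cup\{m_\nu\}\cup V_{\nu''}\cup L_\nu.$$

Within this set, every edge leaving $V_{\nu'}$ goes to $m_\nu$, and every edge leaving $L_\nu$ goes to $V_{\nu'}$. Hence $P''$ stays in $V_{\nu'}$ until it reaches $m_\nu$. After that it cannot enter $L_\nu\cup V_{\nu'}$, since it would need $m_\nu$ again to reach its endpoint.

The parts of $P''$ before and after $m_\nu$ therefore satisfy (H1) and (H2) for the two children. Step 2 supplies the new case of (H3). By induction they are visits, and so is $P_\nu$.

*Step 4: leaves.* At a leaf, (H1) and (H2) say that $P_\nu$ is a visit. For each pair $i<j$, it traverses the scan of some $(z,z')\in C_{ij}$. By (H3), it leaves level $k$ of that scan from $[k,x_k,y_k]$. Thus $y_i$ and $y_j$ are allowed, which gives $(y_i,y_j)=(z,z')\in C_{ij}$. ∎

### D. Weights that hide the solution

For a turnaround $R$, define a number that does not depend on any weights:
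$$\ell(R)=\begin{cases}|R|+2&\text{in a ring},\\ 1&\text{in a tap, if }|R|=0,\\ 2&\text{in a tap, otherwise.}\end{cases}$$

Each gadget will assign weights to its own edges and add *charges* to its outer edges. The *local cost* of an excursion is the sum of two charges, those on the outer edges by which the route enters and leaves, and the weight of the turnaround or of $F_\sigma\cup B_\sigma$.

The *input* of an excursion from $\mathrm{in}(\sigma)$ to $\mathrm{out}(\sigma')$ is $\sigma$. The exception is the ring $U$ of a right child, where it is $\sigma'$.

**Lemma 4.** *Consider a gadget with $Q$ states, at most one of which is declared correct, and let $M$ be a positive integer. Put $\chi(\sigma)=0$ if $\sigma$ is correct and $\chi(\sigma)=M$ otherwise. There are nonnegative integer weights and charges, each at most $2QM$, with the following properties.*

1. *For a turnaround $R$ with input $\sigma$, the local cost plus $\chi(\sigma)$ equals $M\ell(R)$.*
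2. *For a crossing in state $\sigma$, the local cost plus $\chi(\sigma)$ is zero if $\sigma$ is correct, and at most $4QM$ otherwise.*
3. *If the polarity of a tap is its correct state, the edge $pq$ has weight zero.*

*Proof.* **Rings.** If no state is correct, let $\varphi\equiv0$. Otherwise, let $\sigma^*$ be the correct state. Define the *wedge* as the set of vertices $(2\sigma^*+k,h)$ with $|k|\le h$. The offset $k$ is unique because $h<Q$. Let $\varphi=k$ on the wedge and $\varphi=0$ elsewhere.

Every edge $uv$ satisfies $\varphi(v)\le\varphi(u)+1$. Indeed, equality holds inside the wedge. An edge leaving the wedge has $\varphi(u)\ge0$, and an edge entering it has $\varphi(v)\le0$. So we may give $uv$ the weight
$$M\big(1+\varphi(u)-\varphi(v)\big).$$

On level $1$, $\varphi$ equals $1$ at $\mathrm{in}(\sigma^*)$, equals $-1$ at $\mathrm{out}(\sigma^*)$, and vanishes elsewhere. Charge $M(1-\varphi(u))$ for entering at $u$, and $M(1+\varphi(v))$ for leaving from $v$. Then subtract $\chi(\sigma)$ from the charge for entering at $\mathrm{in}(\sigma)$. In the ring $U$ of a right child, subtract it instead from the charge for leaving from $\mathrm{out}(\sigma)$. For incorrect $\sigma$ the affected charge was at least $M$, so it stays nonnegative.

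Along a turnaround, the values of $\varphi$ cancel, and the local cost plus $\chi$ is $M(|R|+2)$. For a crossing, let $u$ be the last vertex of $F_\sigma$ and $v$ the first vertex of $B_\sigma$. The local cost plus $\chi$ is
$$M\big(2Q-2-\varphi(u)+\varphi(v)\big)\le4QM.$$
This is zero for $\sigma=\sigma^*$, since then $\varphi(u)=Q-1$ and $\varphi(v)=1-Q$.

**Taps.** By symmetry, take polarity $0$. All weights and charges not listed here are zero.

- If state $0$ is correct, give $db_1$ weight $2M$, and charge $M$ for leaving from $a_0$.
- If state $1$ is correct, give $db_0$ and $pq$ weight $2M$, and charge $M$ for leaving from $a_1$.
- If neither is correct, give $b_0a_0$ and $b_1a_1$ weight $M$.

The table lists $\chi$ plus the local cost, in units of $M$.

| Excursion | $0$ correct | $1$ correct | Neither |
|---|---|---|---|
| $(a_0)$ | $0+1$ | $1+0$ | $1+0$ |
| $(a_1)$ | $1+0$ | $0+1$ | $1+0$ |
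| $(a_0,d,b_1,a_1)$ | $0+2$ | $1+1$ | $1+1$ |
| $(a_1,p,d,b_0,a_0)$ | $1+1$ | $0+2$ | $1+1$ |
| $(a_1,p,q,b_0,a_0)$ | $1+1$ | $0+2$ | $1+1$ |
| Crossing in state $0$ | $0+0$ | $1+3$ | $1+1$ |
| Crossing in state $1$ | $1+3$ | $0+0$ | $1+1$ |

This proves the first two properties. The third holds by construction. ∎

Let $\Lambda=4K^2$. Give the root ring $U$ the scale $M=1$, and multiply the scale by $\Lambda$ each time we descend from a gadget to the next one, or to a leaf. This defines a scale $M_\Gamma$ for every gadget or leaf $\Gamma$, because all chains of a node have the same length. For an incomplete route $P$, define
$$\Phi(P)=\sum_R M_{\Gamma(R)}\,\ell(R). \tag{3}$$
The sum runs over the turnarounds in the decomposition of Proposition 2, and $\Gamma(R)$ is the gadget containing $R$. There is at least one turnaround, so $\Phi(P)\ge1$. The value $\Phi(P)$ can be computed from the network in polynomial time.

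**Proposition 3.** *For every $w\in\Omega^D$, there are nonnegative integer weights $\theta_w$ of $O(n\log n)$ bits such that $\theta_w(P)=\Phi(P)$ for every incomplete route $P$. If $w$ is a solution, some route has weight zero.*

*Proof.* Let the root have intended input $x^*=0^\kappa$. A node $\nu$ at level $l$ passes $x^*_\nu$ to its left child and $w_l$ to its right child. Declare the following to be correct:

- the state $x^*_\nu$ of $U_\nu$, and the input $x^*_\lambda$ of a leaf $\lambda$;
- the state $\beta$ of each gadget in the chain $(\nu,x^*_\nu,\rho)$, whenever $\rho\beta$ is a prefix of $w_l$;
- the state $(x^*_\nu,w_l)$ of $L_\nu$.

Apply Lemma 4 to each gadget $\Gamma$ with scale $M_\Gamma$, and write $\chi_\Gamma$ for its function $\chi$. Define $\chi_\lambda$ in the same way for leaves. Let $\psi_\Gamma(\sigma)$ be $\chi_\Gamma(\sigma)$ plus the local cost of crossing in state $\sigma$. It is zero for a correct state, and at most $\Lambda M_\Gamma$ otherwise.

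We add one more charge to each inner edge that leaves the last vertex of some $F_\sigma$ in a gadget $\Gamma$. If $\Gamma$ is not a ring $L_\nu$, the edge goes to $\mathrm{in}(\sigma')$ of a gadget $\Gamma'$, and we add
$$\chi_{\Gamma'}(\sigma')-\psi_\Gamma(\sigma). \tag{4}$$
If $\Gamma=L_\nu$ and $\sigma=(x,y)$, we add
$$\chi_{\mathrm{left}}(x)+\chi_{\mathrm{right}}(y)-\psi_\Gamma(x,y), \tag{5}$$
where the subscripts refer to the children's rings $U$, or to the children themselves if they are leaves.

These charges are nonnegative. This is immediate when $\sigma$ is correct. When $\sigma$ is incorrect, so is $\sigma'$ in (4), and so is at least one of $x,y$ in (5). The positive terms then total at least $\Lambda M_\Gamma$.

Let $\theta_w(e)$ be the sum of everything assigned to $e$. Edges within leaves and side edges have weight zero. Every weight is $O(\Lambda^{n+1})$, and $\Lambda\le4n$, which gives the bound on the number of bits.

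Now take an incomplete route, decomposed as in Proposition 2. By (4) and (5), each crossing together with its extra charge costs the total $\chi$-value of the inputs it passes down, minus the $\chi$-value of its own input. By Lemma 4, each turnaround costs $M_{\Gamma(R)}\ell(R)$ minus the $\chi$-value of its input. The root input is correct, so all $\chi$-values cancel in the sum. This leaves (3).

Finally, let $w$ be a solution. Cross every node using its correct states. At each leaf, use for each pair $i<j$ the scan of $(w_i,w_j)$, following the bits of $w_l$ at level $l$. Every channel used lies in a tap whose correct state equals its polarity. Its vertices $p,q$ are therefore free, and its edges have weight zero. Each tap serves only one channel, so no vertex is repeated. All local costs and extra charges on this route vanish. ∎

**Example.** Suppose a route crosses the root with a value $y$ and then turns around in the rings $U$ of both children. If $y\ne w_1$, it pays $M_{\mathrm{right}}$ more at the root than it would if $y=w_1$. It then pays exactly $M_{\mathrm{right}}$ less in the right child. The observed total does not reveal whether $y$ was right.

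### E. Lower bounds for learning

Algorithm 1 turns a learner into a solver for constraint systems.

> **Algorithm 1: Solving a constraint system with a route learner**
>
> **Input:** a constraint system and a learner.
>
> 1. Build the network $G$ of Section IV-B and run the learner on it.
> 2. Answer each probe of an incomplete route $P$ with $\Phi(P)$.
> 3. If the learner probes or outputs a complete route, return the solution given by Proposition 2.
> 4. If the learner halts without doing so, report that there is no solution.

**Theorem 1.** *Under rETH, there is a constant $\gamma>0$ such that no learner finds a shortest route with probability at least $2/3$ in time $O(n^{\gamma\log n})$. This remains true if all weights are positive and the learner need only return a route whose weight is within a factor $2^n$ of the optimum.*

*Proof.* If the system has no solution, Proposition 2 shows that no complete route exists. Algorithm 1 then answers correctly. Its replies agree with $\theta_w$ for an arbitrary $w$, so the learner halts within its time bound.

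Now suppose that $w$ is a solution. For large $n$, the weights $\theta_w$ satisfy Assumption 1. By Proposition 3, the simulation agrees with a true run on $\theta_w$ until the first complete route appears. Under $\theta_w$, the optimum is zero and every incomplete route has weight at least one. A successful run therefore produces a complete route, so Algorithm 1 finds a solution with probability at least $2/3$.

For the systems of Lemma 1, (2) gives $n=2^{O(\sqrt N)}$. A learner with running time $O(n^{\gamma\log n})$ thus decides 3-SAT in time $2^{C\gamma N+O(\sqrt N)}$, for an absolute constant $C$. This contradicts rETH when $\gamma<c_0/C$.

For the second claim, use the weights $n2^n\theta_w(e)+1$, and answer probes with $n2^n\Phi(P)+|P|$. If $w$ is a solution, the optimum is less than $n$, while every incomplete route has weight greater than $n2^n$. The same argument applies. ∎

Polynomial time can also be excluded under a weaker hypothesis. The $k$-clique problem on a graph with an edge is a constraint system with $D=k$, where each $C_{ij}$ is the adjacency relation. By (2), a polynomial-time learner would give a randomized fixed-parameter algorithm for this W[1]-complete problem [9].

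**Corollary 1 (Comparison feedback).** *Theorem 1 also holds for learners that submit two routes and are told which is shorter, or that they tie.*

*Proof.* Two probes answer a comparison. ∎

Thus the $\tilde O(|E|^2)$ comparison bound of [5] cannot be attained in polynomial time for directed simple paths, although the offline problem is in P. In particular, the use of walks in their shortest-path algorithm cannot be removed under rETH.

We turn to online play over $T$ rounds. For a loss function on routes, the regret is the learner's total loss minus $T$ times the smallest loss of a route. A *batched* learner names a route together with a number of repetitions, written in binary, and receives the average observation.

**Corollary 2 (Regret).** *Assume rETH and fix $\delta>0$. Expected regret $\mathrm{poly}(n)\,T^{1-\delta}$ is impossible in each of the following settings, even though the learner observes $\theta(P)$ exactly.*

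1. *The loss is the indicator that $P$ is not shortest, and the running time is $\mathrm{poly}(n,T)$.*
2. *The loss is the capped delay $\min\{1,\theta(P)\}$, and the running time is $\mathrm{poly}(n,T)$.*
3. *The loss is the linear function $\theta(P)/W\in[0,1]$, where $W=n2^{n^2}$, and the learner is batched with total running time $\mathrm{poly}(n,\log T)$.*

*Proof.* Let $w$ be a solution. Under $\theta_w$, each incomplete route incurs regret at least $\eta$, where $\eta=1$ in the first two settings and $\eta=1/W$ in the third. No route incurs negative regret.

Choose $T$ so that the assumed bound is at most $\eta T/3$. We can take $T=\mathrm{poly}(n)$ in the first two settings and $\log T=\mathrm{poly}(n)$ in the third. By Markov's inequality, the learner plays a complete route with probability at least $2/3$. Algorithm 1 then solves the system in time $\mathrm{poly}(n)$, which contradicts rETH by Lemma 1. ∎

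Two questions remain open. We do not know whether time $n^{O(\log n)}$ suffices to learn a shortest route. Also, our weights have polynomially many bits but span an exponential range. Our results therefore do not exclude a learner that runs in time $\mathrm{poly}(n,T)$ and has regret $\mathrm{poly}(n)\sqrt T$ for linear losses normalized to $[0,1]$.

## References

[1] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. STOC*, 2004.

[2] A. György, T. Linder, G. Lugosi, and G. Ottucsák, "The on-line shortest path problem under partial monitoring," *Journal of Machine Learning Research*, vol. 8, 2007.

[3] R. Zhu and E. Modiano, "Learning to route efficiently with end-to-end feedback: The value of networked structure," arXiv:1810.10637, 2018.

[4] A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, and G. Farina, "Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries," arXiv:2504.00461, 2025.

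[5] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff, "Combinatorial optimization using comparison oracles," arXiv:2511.15142, 2025.

[6] S. M. Kakade, A. T. Kalai, and K. Ligett, "Playing games with approximation algorithms," *SIAM Journal on Computing*, vol. 39, no. 3, 2009.

[7] S. Fortune, J. Hopcroft, and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoretical Computer Science*, vol. 10, no. 2, 1980.

[8] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, vol. 63, no. 4, 2001.

[9] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," *Theoretical Computer Science*, vol. 141, 1995.
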